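# Preconditioned Stochastic Gradient Langevin Dynamics on Correlated Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned Stochastic Gradient Langevin Dynamics (pSGLD) was designed for posteriors with very unequal curvatures, and it is normally run without its correction term. The omission causes a bias, which has been computed in one dimension. For a Gaussian with independent coordinates it at most doubles each variance, whatever the condition number $\kappa$. Here we ask what happens when the Gaussian is rotated, with exact gradients and vanishing step sizes. In the plane, for small damping, every rotation away from the axes inflates the variance of the long direction by a factor of order $\kappa^{1/3}$. The limiting density is proportional to $e^{-\beta|x|^3}$, with $\beta$ explicit. In four dimensions we construct Gaussians whose mean repels the sampler: all but an exponentially small fraction of the samples lie at least $c\sqrt\kappa$ posterior standard deviations away. We prove that this order is the worst possible. None of these limits depends on the decay rate of the preconditioner.

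## Introduction

The pSGLD algorithm of Li et al. (2016) is a widely used sampler for Bayesian neural networks. It gives each coordinate its own step size, taken from RMSprop, so that flat and steep directions are explored at similar speeds. A step size that varies with position calls for a correction term $\Gamma$. Li et al. drop this term, arguing that its effect is small when the decay rate $\alpha$ is near one.

Rensmeyer and Niggemann (2024) showed that a bias remains as the step size vanishes, and computed it in one dimension. Their formula suggests that the damage is limited. It covers the first test problem of Li et al., a Gaussian with diagonal covariance. For every such target, each variance is wrong by a factor less than two.

On that problem, however, the coordinates never interact. An ill-conditioned posterior usually has a narrow valley that is oblique to the axes. The coordinates then run on different clocks, the dynamics is not reversible, and the one-dimensional formula does not apply. Two questions arise: (*i*) does the bias stay bounded when the test problem is rotated, and (*ii*) if not, how far from a Gaussian posterior can the samples be?

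We answer both. In the plane we find the exact asymptotic law along the valley, which is not Gaussian and is wider than the posterior by a factor of order $\kappa^{1/6}$. In every fixed dimension $d\ge4$, the worst-case distance from the mean is of order $\sqrt\kappa$ standard deviations. In both settings the total variation distance to the posterior tends to one. The curvature that the preconditioner was meant to handle thus produces an error that no running time removes.

## Related Work

SGLD is due to Welling and Teh (2011), and the correction for position-dependent metrics is discussed by Xifara et al. (2014). Yu et al. (2023) carry the argument for dropping it over to non-diagonal metrics.

The closest work is Rensmeyer and Niggemann (2024). They identify the small-step diffusion (1) below by a formal argument. They show that in one dimension its invariant density is the posterior divided by the preconditioner. Proposition 1 only makes their limit rigorous, by the method of Lamberton and Pagès (2002). Our contribution is the analysis of that diffusion on correlated targets, where we know of no earlier quantitative result.

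Hird and Livingstone (2023) show that a fixed diagonal preconditioner can increase the condition number. That affects speed and leaves the invariant law intact. Brosse, Durmus and Moulines (2018) study errors of SGLD caused by gradient noise at a constant step size, and neither is present here.

Motion against an applied force is known in physics as negative mobility. Eichhorn and Reimann (2005) obtain it from two temperatures in a meandering periodic potential. Our four-dimensional example is a related effect in a quadratic potential. The proofs use perturbed test functions, a technique of Papanicolaou, Stroock and Varadhan (1977).

## Preliminaries

Let the posterior be $\pi=\mathcal N(0,A^{-1})$ on $\mathbb R^d$, with potential $U=\frac12\theta^\top A\theta$ and gradient $g=A\theta$. Write $\kappa$ for the condition number of $A$. The norm $\|\theta\|_A=\sqrt{2U}$ measures distance in posterior standard deviations, and $\mathbb E_\pi\|\theta\|_A^2=d$.

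> **Algorithm 1** (pSGLD with exact gradients and no $\Gamma$ term)
>
> **Inputs:** $\{\epsilon_t\}$, $\lambda>0$, $\alpha\in[0,1)$, a fixed $\theta_1$, and $V_0=0$.
>
> **For** $t=1,2,\dots$
> - $V_t\leftarrow\alpha V_{t-1}+(1-\alpha)\,g(\theta_t)\odot g(\theta_t)$
> - $\hat G_t\leftarrow\operatorname{diag}\big(1/(\lambda+\sqrt{V_t})\big)$
> - $\theta_{t+1}\leftarrow\theta_t-\frac{\epsilon_t}2\hat G_tg(\theta_t)+\mathcal N(0,\epsilon_t\hat G_t)$

This is the practical algorithm of Li et al. with full batches and a flat prior. Their normalization by the data size is absorbed into $\lambda$ and $\epsilon_t$. We keep their condition on the steps.

**Assumption 1.** *The steps $\epsilon_t$ decrease, $\sum_t\epsilon_t=\infty$, and $\sum_t\epsilon_t^2<\infty$.*

Expectations are estimated by $\hat\phi_T=S_T^{-1}\sum_{t\le T}\epsilon_t\phi(\theta_t)$, where $S_T=\sum_{t\le T}\epsilon_t$.

## The Law Sampled by pSGLD

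As the steps shrink, $\theta$ barely moves within the memory of $V_t$. Up to a factor $\frac12$, the limiting generator is
$$\mathcal L=\sum_{i}G_i\,(\partial_i^2-g_i\partial_i),\qquad G_i=\frac1{\lambda+|g_i|}.\tag{1}$$

**Proposition 1.** *The diffusion (1) has a unique invariant law $\mu=\mu_{A,\lambda}$. Under Assumption 1, for every $\alpha\in[0,1)$ and every continuous $\phi$ of polynomial growth, $\hat\phi_T\to\mu(\phi)$ in $L^2$.*

The proof is in Appendix A. The mean squared error therefore tends to $(\mu(\phi)-\pi(\phi))^2$, regardless of $\alpha$.

Two facts follow from (1). First, for $n>0$,
$$\theta\sim\mu_{A,\lambda}\iff\theta/n\sim\mu_{n^2A,\,n\lambda},\tag{2}$$
so lowering the damping is equivalent to sharpening the posterior. Second, for diagonal $A$ the density of $\mu$ is proportional to $\pi(\theta)\prod_i(\lambda+|g_i|)$. With $Z\sim\mathcal N(0,1)$, this gives
$$\frac{\operatorname{Var}_\mu\theta_i}{\operatorname{Var}_\pi\theta_i}=\frac{\lambda+\sqrt{A_{ii}}\,\mathbb E|Z|^3}{\lambda+\sqrt{A_{ii}}\,\mathbb E|Z|}\in(1,2).\tag{3}$$

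## Preconditioned SGLD under Correlation

### Error Analysis in the Plane

Fix $c_1,c_2>0$ with $c_1^2+c_2^2=1$, and set
$$a=(c_1,c_2)^\top,\qquad v=(c_2,-c_1)^\top,\qquad A=aa^\top+\kappa^{-1}vv^\top.$$
Up to reflections and (2), this covers every valley that is not parallel to an axis. The position along the valley, $w=v^\top\theta$, has posterior law $\mathcal N(0,\kappa)$.

**Theorem 2.** *Let $\kappa\to\infty$ with $\lambda=o(\kappa^{-2/3})$. Under $\mu$, the variable $\kappa^{-2/3}w$ converges in law to the density proportional to $e^{-\beta|x|^3}$, where*
$$\beta=\sqrt{\frac2\pi}\;\frac{c_1+c_2}{3c_1c_2}\,I,\qquad I=\int_0^1\frac{t(1-t)}{c_1(1-t)+c_2t}\,dt.$$
*Moreover, with $\Gamma(\cdot)$ denoting Euler's function,*
$$\frac{\operatorname{Var}_\mu w}{\operatorname{Var}_\pi w}\sim\frac{\kappa^{1/3}}{\Gamma(1/3)\,\beta^{2/3}}.$$

The proof is in Appendix B, and the cube has a short explanation. For small $\lambda$ the drift of $\theta_i$ is $-\operatorname{sign}g_i$, so $\theta_1-\theta_2$ feels a force only when $g_1$ and $g_2$ differ in sign. At position $w$ this happens in a strip of width about $|w|/\kappa$. Both gradients are that small in the strip, so the preconditioner speeds the sampler through it by a factor of about $\kappa/|w|$. The restoring force therefore acts for a fraction $(w/\kappa)^2$ of the time, and the effective potential is of order $|w|^3/\kappa^2$.

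### The Worst Case

In Theorem 2 the linear part of the restoring force vanishes. With more coordinates it can point outward.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $d\ge4$, every $\lambda>0$ and every sufficiently large $\kappa$, some $A$ of condition number $\kappa$ satisfies*
$$\mu\big(\|\theta\|_A^2\le c\kappa\big)\le e^{-c\kappa}.$$

The target has two steep directions and a flat plane. One coordinate moves very fast and shakes the gradients of two others. After the steep directions are averaged out, the velocity in the flat plane responds to the force through a matrix $M$. For a correct reversible sampler such a matrix is symmetric and positive semidefinite. Here its symmetric part is indefinite, and a suitable convex potential on the plane makes the mean a repelling point. Appendix C gives the proof.

No Gaussian gives a larger order.

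**Theorem 4.** *For every $A$ and every $\lambda>0$, $\ \mathbb E_\mu\|\theta\|_A\le3d^{5/4}\sqrt\kappa$.*

**Corollary 5.** *For fixed $d\ge4$ and $\lambda>0$, the supremum of $\mathbb E_\mu\|\theta\|_A$ over Gaussians of condition number $\kappa$ is $\Theta(\sqrt\kappa)$. In Theorems 2 and 3, the total variation distance between $\mu$ and $\pi$ tends to one.*

Both are proved in Appendix D.

## Examples

The numbers below are evaluations of the formulas above, not simulations.

### The Two-Dimensional Gaussian

Take covariance $\operatorname{diag}(1,\kappa)$ with $\lambda=o(\kappa^{-2/3})$. By (3), pSGLD overestimates the larger variance by a factor tending to $2$. Now rotate the target by $45^\circ$. Then $\beta=\frac29\sqrt{2/\pi}$, and the factor is asymptotically $1.18\,\kappa^{1/3}$ to two decimals. Plain SGLD is consistent for both targets.

### Bayesian Linear Regression

With a flat prior and unit noise, $A$ is the Gram matrix of the design. Two standardized covariates with correlation $\rho>0$ give exactly the $45^\circ$ case, with $\kappa=(1+\rho)/(1-\rho)$. Let $\rho\to1$, with the damping as in Theorem 2 after the rescaling (2). The variance of the contrast $\theta_1-\theta_2$ is then inflated by about $1.49\,(1-\rho)^{-1/3}$. Every positive definite matrix is a Gram matrix, so Theorem 3 is realized by regressions with four covariates.

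## Conclusion

The bounded bias of pSGLD on Gaussians with independent coordinates does not survive rotation. In the plane the variance error grows like $\kappa^{1/3}$. From four dimensions on, the sampler can avoid the bulk of the posterior, at the largest possible order of distance.

These results concern exact gradients and vanishing steps at fixed $\alpha$. They do not cover minibatch noise, or runs in which the preconditioner's memory exceeds the mixing time. Theorem 3 is a worst-case construction whose constants we have not estimated. We have not determined the worst-case order over all Gaussians in dimensions two and three.

# Supplementary Material

Auxiliary notation is local to each appendix. Except in the proof of Proposition 1, $\mathbb E$ denotes expectation under $\mu$.

## A. The proof for Proposition 1

We use two standard facts about locally uniformly elliptic diffusions with Lipschitz coefficients.

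- Suppose that $\mathcal LF\le-F+C$ for a smooth $F\ge0$ tending to infinity. Then there is a unique invariant law, it has a density, and $\mu(F)\le C$ (Khasminskii 2012, Chapters 3–4).
- A probability measure that annihilates $\mathcal Lf$ for all $f\in C_c^\infty$ is invariant. This is Echeverría's theorem (Ethier and Kurtz 1986, Theorem 4.9.17).

**Lemma 6.** *The law $\mu$ exists, is unique and has a density. For a constant $C$ depending only on $\lambda$ and an upper bound on $\operatorname{tr}A$,*
$$\mathbb Ee^{U/2}\le Ce^{C\|A^{-1}\|},\qquad A_{ii}\,\mathbb EG_i\le2d^{1/4}\|A\|^{1/2}.\tag{4}$$
*Also, $\mathbb E\mathcal L\Phi=0$ whenever $\nabla\Phi$ is locally Lipschitz and $\nabla^2\Phi$ has polynomial growth.*

**Proof.** We have $\mathcal Le^{U/2}=\frac12e^{U/2}\sum_iG_i(A_{ii}-g_i^2/2)$, and
$$\sum_iG_ig_i^2\ge\frac{|g|^2}{\lambda+|g|}.\tag{5}$$
So $\mathcal Le^{U/2}\le-e^{U/2}$ once $|g|$ exceeds a constant. On the remaining set, $U\le C\|A^{-1}\|$. This gives existence, uniqueness and the first bound. The identity $\mathbb E\mathcal L\Phi=0$ follows from Itô's formula and mollification.

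Apply it to $\Phi=h(g_i)$, where $h'$ is the identity clipped to $[-t,t]$. Since $|g_jG_j|\le1$,
$$A_{ii}^2\,\mathbb E[G_i;|g_i|\le t]\le t\sum_j|A_{ij}|\le t\sqrt d\,\|A\|.$$
Elsewhere $G_i\le1/t$. Optimizing over $t$ gives the second bound. ∎

**Proof of Proposition 1.** The entries of $\hat G_t$ are at most $1/\lambda$, and those of $\hat G_tg(\theta_t)$ are at most $(1-\alpha)^{-1/2}$ in absolute value. Hence $\|\theta_{t+1}-\theta_t\|_{L^p}=O(\sqrt{\epsilon_t})$ for all $p$. Assumption 1 gives $\epsilon_t=O(t^{-1/2})$.

Put $g^{(j)}=g(\theta_j)$ for $j\ge1$, and $g^{(j)}=0$ otherwise. Minkowski's inequality for the weights $(1-\alpha)\alpha^{t-j}$ yields
$$\big|\sqrt{V_{t,i}}-|g^{(t)}_i|\big|\le e_t:=\sum_{j=1}^t\alpha^{(t-j+1)/2}|g^{(j)}-g^{(j-1)}|.$$
Thus $|\hat G_{t,i}-G_i(\theta_t)|\le(e_t/\lambda)G_i(\theta_t)$, and $\|e_t\|_{L^p}=O(t^{-1/4})$ for all $p$.

Let $Y_t=(1+2U(\theta_t))^{1/2}$ and $p\ge1$. We always have $g^\top\hat G_tg\ge0$. When $e_t\le\lambda/2$, (5) gives $g^\top\hat G_tg\ge cY_t-C$. Taylor's formula therefore gives
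$$\mathbb EY_{t+1}^{p+1}-\mathbb EY_t^{p+1}\le\epsilon_t\big(C-c\,\mathbb EY_t^p+C\,\mathbb E[Y_t^p;e_t>\lambda/2]\big).$$
The last expectation tends to zero, because $\|Y_t\|_{L^{2p}}=O(t)$ and $\mathbb P(e_t>\lambda/2)$ decays faster than any power. Summing shows that the random measures $\mu_T=S_T^{-1}\sum_{t\le T}\epsilon_t\delta_{\theta_t}$ have all moments bounded in expectation.

For $f\in C_c^\infty$, the increment $f(\theta_{t+1})-f(\theta_t)$ is the sum of $\frac{\epsilon_t}2\mathcal Lf(\theta_t)$, a martingale increment of variance $O(\epsilon_t)$, and a remainder of $L^1$ norm $o(\epsilon_t)$. So $\mu_T(\mathcal Lf)\to0$ in $L^1$. By Echeverría's theorem, every limit in law of the tight family $\mu_T$ equals $\mu$. The moment bounds upgrade this to the stated $L^2$ convergence. ∎

## B. The proof for Theorem 2

### Coordinates and two identities

Put $\delta=1/\kappa$ and $\eta=\delta^{1/3}$, so that $\lambda=o(\eta^2)$. Implied constants depend only on $c_1,c_2$ and on fixed test functions. Define
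$$b=\frac{A(1,1)^\top}{c_1+c_2}=a+O(\delta),\qquad z_i=\frac{g_i}{b_i},\qquad u=\frac{z_1+z_2}2,\qquad x=\frac{z_1-z_2}{2\eta}.$$
The difference $z_1-z_2$ is constant along $(1,1)$, and $\det A=\delta$. Hence
$$x=\gamma\eta^2(\theta_1-\theta_2),\qquad\gamma=\frac1{2(c_1+c_2)b_1b_2}.$$
Set
$$J_i=\frac1{\lambda/b_i+|z_i|},\quad J=J_1+J_2,\quad D=\sum_ib_iJ_i,\quad P=\sum_ib_i\operatorname{sign}z_i.$$
Let $\mathcal W=\{|u|<\eta|x|\}$ be the wedge where $z_1$ and $z_2$ differ in sign. Off the wedge, $P=(b_1+b_2)\operatorname{sign}u$. We will use
$$\mathbb EJ\lesssim1,\qquad z_iJ_i=\operatorname{sign}z_i+O(\lambda J),\qquad J|u|\le2+\eta J|x|,\tag{6}$$
where the first bound is from (4). Let
$$M=\mathbb E[(1+J)(1+u^4+x^4)]<\infty.$$

We have $\mathcal L=\sum_ib_iJ_i(e_i^2-z_ie_i)$, where
$$e_i=b_i^{-1}\partial_i=(1+O(\delta))\partial_u\pm(\gamma\eta^2/b_i)\partial_x$$
and the plus sign belongs to $i=1$. Applying $\mathbb E\mathcal L\Phi=0$ to a primitive of $f(x)$ gives
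$$2\eta^{-2}\,\mathbb E[f(x)\operatorname{sign}(x)1_{\mathcal W}]=\gamma\,\mathbb E\Big[f'(x)\Big(\frac{J_1}{b_1}+\frac{J_2}{b_2}\Big)\Big]+o(1)\,\mathbb E[J|f(x)|].\tag{7}$$
For any $\Phi(u,x)$ whose first and second derivatives in $(u,x)$ are bounded by $B(1+u^4+x^4)$, it gives
$$\big|\mathbb E[D\Phi_{uu}-P\Phi_u]\big|\lesssim B\eta^2M.\tag{8}$$

### Moment bound

Take $\Phi=|u|^5$ in (8). On $\mathcal W$ we have $u^4\le\eta^4x^4$, so (6) yields
$$\mathbb Eu^4\lesssim\mathbb E[J|u|^3]+\eta^2M\lesssim\mathbb Eu^2+\eta M.$$
Using (6) again, $\mathbb E[(1+J)u^4]\lesssim1+\eta M$.

Next take $\Phi=x^4\sqrt{1+z_i^2}$. This gives $\mathbb E[J_ix^4;|z_i|\le1]\lesssim\mathbb Ex^4+\eta^2M$, while $J_i\le1$ elsewhere. Together these bounds show that $M\lesssim1+\mathbb Ex^4$ for small $\eta$.

Finally, let $\omega(x)=(|x|-2)_+^4$. Take $\Phi=k(u)\omega(x)$, where $k(0)=0$ and $k'$ is $u/\eta$ clipped to $[-1,1]$. Here $B\lesssim1/\eta$. Wherever $k''\omega\ne0$ we are in $\mathcal W$ and $|z_i|\ge\eta$, so $Dk''\lesssim\eta^{-2}$. Off $\mathcal W$ we have $Pk'\omega=(b_1+b_2)\omega$. Hence (8), followed by (7) with $f=\omega\operatorname{sign}x$, gives
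$$\mathbb E\omega\lesssim\eta^{-2}\,\mathbb E[\omega1_{\mathcal W}]+\eta M\lesssim\mathbb E[J|x|^3]+o(M)\lesssim M^{3/4}+o(M).$$
The last step is Hölder's inequality. So $M\lesssim1+M^{3/4}+o(M)$, and therefore $M\lesssim1$.

### The diffusion coefficient

Fix $f\in C_c^\infty(\mathbb R)$ and put $c_*=\sqrt{\pi/2}$. Let $h$ be even, with
$$h'(u)=c_*-e^{u^2/2}\int_u^\infty e^{-t^2/2}dt\qquad(u\ge0).$$
Then $h'$ and $h''$ are bounded, and $h''-uh'=1-c_*|u|$. On the support of $f$ we have $z_i=u+O(\eta)$, so
$$Dh''-Ph'=D-c_*(b_1+b_2)+O(\eta J).$$
Taking $\Phi=h(u)f'(x)$ in (8) gives $\mathbb E[f'D]=c_*(b_1+b_2)\mathbb Ef'+o(1)$.

To separate $J_1$ from $J_2$, put $\varepsilon=\eta^{1/3}$. Apply (8) to a function of $u$ whose derivative is $u$ clipped to $[-\varepsilon,\varepsilon]$. This gives $\mathbb E[J;|u|<\varepsilon]\lesssim\varepsilon$. For $|u|\ge\varepsilon$ and $x\in\operatorname{supp}f$, we have $|J_1-J_2|\lesssim\eta/\varepsilon^2\to0$. Therefore
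$$\mathbb E[f'(x)J_i]=c_*\,\mathbb Ef'(x)+o(1),\qquad i=1,2.\tag{9}$$

### The drift

Choose $\Theta$ with
$$\Theta''(p)=\frac{2(1-p^2)}{b_1(1-p)+b_2(1+p)}1_{|p|<1},\qquad\Theta'(1)=-\Theta'(-1).$$
Substituting $p=2t-1$ shows that $\Theta'(1)=4I+o(1)$. Put $p=u/(\eta x)$ and $\chi=\eta x^3\Theta(p)$, with $\chi=0$ at $x=0$. Then
$$\chi_u=x^2\Theta',\qquad\chi_{uu}=\frac x\eta\Theta'',\qquad\chi_{ux}=x(2\Theta'-p\Theta''),$$
$$\chi_x=\eta x^2(3\Theta-p\Theta'),\qquad\chi_{xx}=\eta x(6\Theta-4p\Theta'+p^2\Theta'').$$
So $\nabla\chi$ is locally Lipschitz, and (8) applies to $\Phi=f(x)\chi$ with $B\lesssim1/\eta$.

With $D_0=\sum_ib_i/|z_i|$, direct substitution gives $D_0\chi_{uu}=2\eta^{-2}\operatorname{sign}(x)1_{\mathcal W}$. Also $D/D_0=1+O(\lambda J)$, and $\lambda\eta^{-2}\,\mathbb EJ\to0$.

Off the wedge, $P\chi_u=(b_1+b_2)\Theta'(1)\,x|x|$. On $\mathcal W\cap\{x\in\operatorname{supp}f\}$ we have $J\gtrsim1/\eta$. That set therefore has probability $O(\eta)$, and $P\chi_u$ is bounded on it. Thus
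$$2\eta^{-2}\,\mathbb E[f\operatorname{sign}(x)1_{\mathcal W}]=4I(b_1+b_2)\,\mathbb E[f\,x|x|]+o(1).\tag{10}$$

### The limit

Combining (7), (9) and (10),
$$\mathbb Ef'(x)=3\beta_0\,\mathbb E[f(x)\,x|x|]+o(1),\qquad\beta_0=\frac{8I(c_1+c_2)c_1^2c_2^2}{3c_*}.$$
The laws of $x$ are tight. Any limit $m$ solves $m'=-3\beta_0x|x|m$ in distributions, so its density is proportional to $e^{-\beta_0|x|^3}$.

Now $\theta_1-\theta_2=(c_1+c_2)w+(c_1-c_2)a^\top g$, and $a^\top g$ is bounded in $L^4$. Hence $\eta^2w=2c_1c_2x+o(1)$ in $L^4$. This gives the limit law with $\beta=\beta_0/(2c_1c_2)^3$.

The fourth moments are bounded, and the mean is zero by symmetry. So the variance of $\eta^2w$ converges to that of the limit, which is $\beta^{-2/3}/\Gamma(1/3)$. ∎

## C. The proof for Theorem 3

By (2), it suffices to treat one value of $\lambda$. It also suffices to take $d=4$, since we may append independent coordinates of precision $\|A\|$.

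### The targets

We will fix the following parameters in order: $\rho_2>0$, $k\in(0,1]$, $\rho_3>0$, $\lambda\in(0,1)$, a positive definite $2\times2$ matrix $Q$, and $K\ge1$. Then we let $\delta\to0$. Put
$$\ell=\log(1/\lambda),\qquad\rho_1=0,\qquad a_1=1,\qquad a_2=k\rho_2^2/\ell,\qquad a_3=\rho_3^2/\ell.$$
We take $\lambda$ small enough that $a_2+a_3\le\frac14$. For $\theta=(\theta_0,\dots,\theta_3)$, define
$$\xi=K\theta_0+\sum_{i=1}^3\rho_ia_i\theta_i,\qquad s=\sum_{i=1}^3a_i\theta_i,\qquad y=(y_2,y_3)=(a_2\theta_2,a_3\theta_3),$$
$$U=\tfrac12\big(\xi^2+s^2+\delta\,y^\top Qy\big).$$
The condition number is continuous in $\delta$, and both it and $\|A^{-1}\|$ are of order $1/\delta$.

Let $r=(r_2,r_3)=\delta Qy$, $r_1=0$, and $z_i=\rho_i\xi+s+r_i$. Then $g_0=K\xi$ and $g_i=a_iz_i$. With $d_i(z)=a_i^2/(\lambda+a_i|z|)$ and $p_i(z)=z\,d_i(z)$,
$$\mathcal L=K\mathcal A_K+\sum_{i=1}^3\big(d_i(z_i)e_i^2-p_i(z_i)e_i\big),\qquad\mathcal A_K=\frac{\partial_\xi^2-\xi\partial_\xi}{\lambda/K+|\xi|}.\tag{11}$$
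Here $e_1=\partial_s$, and $e_j=\rho_j\partial_\xi+\partial_s+\delta(Q\nabla_r)_j$ for $j=2,3$. Since $z_1=s$ and $|p_i|\le a_i$,
$$\operatorname{sign}(s)\sum_ip_i(z_i)\ge\tfrac14\qquad\text{for }|s|\ge1.\tag{12}$$

### The averaged force

The invariant law of $\mathcal A_K$ is within $O(1/K)$ in total variation of $\nu(d\xi)=\frac12|\xi|e^{-\xi^2/2}d\xi$. Define
$$D_i(z)=\int d_i(z+\rho_i\xi)\,d\nu,\qquad P_i(z)=\int p_i(z+\rho_i\xi)\,d\nu,$$
$$D=\sum_iD_i(s+r_i),\qquad P=\sum_iP_i(s+r_i),\qquad q=\exp\Big(-\int_0^sP/D\Big).$$
For fixed $r$, the operator $D\partial_s^2-P\partial_s$ has invariant density proportional to $q/D$. For $j=2,3$, let $F_j(r)$ be the mean of $P_j(s+r_j)$ under that density. The averaged velocity of $r$ is $-\delta QF(r)$.

**Lemma 7.** *The parameters $\rho_2,k,\rho_3,\lambda,Q$ can be chosen so that, for some Euclidean norm $R$ on $\mathbb R^2$ and some $c_0,t_0>0$,*
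$$-\nabla R(r)\cdot QF(r)\ge c_0R(r)\qquad\text{whenever }0<R(r)\le t_0.$$

**Proof.** By symmetry, $F(0)=0$. For $j=2,3$, the functions $D_j,P_j$ have bounded continuous derivatives. Also $1/D\le1+|s|$, and $q$ decays exponentially. So $M=F'(0)$ exists. It suffices to arrange that
$$\det M>0\qquad\text{and}\qquad n^\top Mn<0\ \text{ for some }n.\tag{13}$$
Indeed, take $Q=nn^\top+\varepsilon\,\mathrm{Id}$ with $\varepsilon$ small. Then $B=-QM$ has positive trace and determinant, so $B^\top\Sigma+\Sigma B=\mathrm{Id}$ has a positive definite solution. The norm $R(r)=\sqrt{r^\top\Sigma r}$ has the required property.

*Step 1: the limit $\lambda\to0$.* Let $Z=\int q/D$. Differentiating at $r=0$, for $i,j\in\{2,3\}$,
$$ZM_{ij}=\int_{\mathbb R}\Big[1_{i=j}\frac{P_i'q}D-\frac{P_iD_j'q}{D^2}-\frac{P_iq}D\int_0^s\Big(\frac{P_j'}D-\frac{PD_j'}{D^2}\Big)\Big]ds.\tag{14}$$
Put
$$H_2=k|s|e^{-s^2/2\rho_2^2},\qquad H_3=|s|e^{-s^2/2\rho_3^2},\qquad\Psi_j=\int_0^sH_j.$$
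With $\lambda_j=\lambda/a_j$, we have the convolution formulas
$$D_j=\frac1{2\ell}\,\frac1{\lambda_j+|\cdot|}*H_j,\qquad P_j=\frac1{2\ell}\,\frac{(\cdot)}{\lambda_j+|\cdot|}*H_j.$$
Since $\log(1/\lambda_j)\sim\ell$, the first kernel, including its prefactor, is an approximate identity on $[-1,1]$ and is $O(1/\ell)$ outside. So, boundedly and almost everywhere,
$$D_j\to H_j,\qquad D_j'\to H_j',\qquad\ell P_j\to\Psi_j,\qquad\ell P_j'\to H_j,\qquad P\to\operatorname{sign}s.$$
The bounds $1/D\le1+|s|$ and $q\le Ce^{-c|s|}$ hold uniformly in small $\lambda$. Dominated convergence therefore applies to $\ell$ times (14).

For the rest of this proof, $D$ and $q$ denote the limits on $s>0$:
$$D=\frac1s+H_2+H_3,\qquad q=\exp\Big(-\int_0^s\frac1D\Big),\qquad B_j=\int_0^s\frac{H_j'}{D^2}.$$
The integrand in (14) is even. Multiplied by $\ell$, its last two terms together tend to $-\Psi_i(qB_j)'$. Integrating by parts,
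$$\tfrac12\ell Z\,M_{ij}\to\mathsf M_{ij}:=\int_0^\infty qH_i\Big(\frac{1_{i=j}}D+B_j\Big)ds.$$
Condition (13) is open and is preserved by positive scaling, so it suffices to verify it for $\mathsf M$.

*Step 2: the limit $\rho_3\to\infty$.* Here $D$ increases to $D_\infty=1/s+s+H_2$. We have $1/D\le s$, $q\le1$ and $|H_3'|\le1$. Hence $\mathsf M_{22}$ and $\mathsf M_{23}$ have finite limits $m_{22}$ and $m_{23}$.

Let $N=\int_0^\infty qH_3$. From $D\le D_\infty$ we get $q\le C/s$. For $1\le s\le\rho_3$ we have $1/D\le1/s+s/\rho_3^2$, so $q\ge c/s$ there. Thus $N\asymp\rho_3$, and the probability densities $qH_3/N$ escape to infinity. Since $|B_2'|\le s^2|H_2'|$, which is integrable,
$$\frac{\mathsf M_{32}}N\to b:=\int_0^\infty\frac{H_2'}{D_\infty^2}.$$

Differentiating $1/D$ gives the identity
$$\frac1D+B_2+B_3=Y(s):=\int_0^s\frac{dt}{(tD(t))^2},$$
so $\mathsf M_{32}+\mathsf M_{33}=\int qH_3Y$. For $s\ge1$ we have $Y(s)\ge1/9$, because $tD(t)\le3$ on $[0,1]$. For $t\le s$ we have $tD(t)\ge1+t^2e^{-s^2/2\rho_3^2}$, which gives $Y(s)\le e^{s^2/4\rho_3^2}$. Therefore
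$$\big(\tfrac19-o(1)\big)N\le\mathsf M_{32}+\mathsf M_{33}\le CN.$$
Using $\det\mathsf M=\mathsf M_{22}(\mathsf M_{32}+\mathsf M_{33})-(\mathsf M_{22}+\mathsf M_{23})\mathsf M_{32}$, we obtain, provided $m_{22}>0$,
$$\liminf\frac{\det\mathsf M}N\ge\frac{m_{22}}9-|m_{22}+m_{23}|\,|b|,\qquad\frac1{N^2}\det\frac{\mathsf M+\mathsf M^\top}2\to-\frac{b^2}4.\tag{15}$$

*Step 3: the choice of $\rho_2$ and $k$.* As $k\to0$, the ratio $m_{22}/k$ has a positive limit, $m_{23}=O(k)$, and
$$\frac bk\to-\int_0^\infty\frac{2s^2(1-s^2)}{(1+s^2)^3}e^{-s^2/2\rho_2^2}\,ds.$$
Fix $\rho_2$ so small that this limit is nonzero. For small $k$, the first bound in (15) is then positive and $b\ne0$. So $\mathsf M$ satisfies (13) for large $\rho_3$, and then $M$ does for small $\lambda$. ∎

These parameters are now fixed, and constants may depend on them. It remains to transfer Lemma 7 to the invariant law at a fixed $K$.

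### Correctors

Fix a smooth cutoff $0\le\zeta\le1$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Fix a smooth, even, convex $\omega$ that vanishes on $[-1,1]$ and has $\omega'=1$ on $[2,\infty)$. Write $\mathcal E(W)=\sum_iG_i(\partial_iW)^2$.

**Lemma 8.** *Let $\mathcal A=D\partial_x^2-P\partial_x$ have continuous coefficients, with $0<1/D\le1+|x|$ and $|P|\le2$. Suppose that $D\le C_0$ and $P\operatorname{sign}x\ge\frac14$ for $|x|\ge1$. Let $m$ be bounded and continuous, with invariant mean $\bar m$, and let $\varepsilon>0$. Then some $\chi\in C^2$ satisfies*
$$m+\mathcal A\chi\ge\bar m-\varepsilon,\qquad\chi(0)=0.$$
*The functions $\chi'$, $\chi''$ and $\mathcal A\chi$ are bounded in terms of $\varepsilon$, $C_0$ and $\|m\|_\infty$.*

**Proof.** Put $q=\exp(-\int_0^xP/D)$. Define $\chi_0(0)=0$ and
$$\chi_0'(x)=\frac1{q(x)}\int_{-\infty}^x(\bar m-m)\frac qD.$$
Then $m+\mathcal A\chi_0=\bar m$. The integral over $\mathbb R$ vanishes, and $q/D\le4|q'|$ for $|x|\ge1$. So $\chi_0'$ is bounded. For $S\ge1$, set
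$$\chi=\zeta(x/S)\chi_0-\Lambda S\,\omega(x/S).\tag{16}$$
The image of the first term under $\mathcal A$ is bounded uniformly in $S$, and equals $\bar m-m$ for $|x|\le2S$. The image of the second term is at least $\frac\Lambda41_{|x|\ge2S}-C\Lambda/S$. Choose $\Lambda$ large, and then $S$ large. ∎

**Lemma 9.** *Let $0<t<t_0$. Let $\tilde R$ be smooth, equal to $R$ on $\{R\ge t\}$, and at most $t$ elsewhere. For all large $K$ and small $\delta$ there is $W\in C^2$, with bounded first and second derivatives, such that*
$$|\delta W-\tilde R|\le C\delta(|s|+|\xi|),\qquad\mathcal E(W)+|\mathcal LW|\le C,$$
$$\mathcal LW\ge c_0t/2\quad\text{on }\{t\le R\le t_0\}.$$
*The constant $C$ does not depend on $K$ or $\delta$.*

**Proof.** By (11), $\mathcal L(\tilde R/\delta)=m_0+O(\delta)$, where
$$m_0=-\sum_{j=2,3}(Q\nabla\tilde R)_j\,p_j(z_j).$$
Averaging $m_0$ over $\nu$, and then over the density proportional to $q/D$, gives $v(r):=-\nabla\tilde R\cdot QF(r)$.

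For each $r$, apply Lemma 8 to $D\partial_s^2-P\partial_s$ and $m=\int m_0\,d\nu$. By (12), the hypotheses hold uniformly in $r$, so we use the same $\Lambda$ and $S$ for all $r$. Only the compactly supported part of (16) depends on $r$. By the formula for $\chi_0'$, that part and its first two $s$-derivatives are uniformly Lipschitz in $(s,r)$. Mollifying in $r$ therefore gives $\chi(s,r)$, with bounded first and second derivatives, for which
$$m_1:=m_0+\sum_i\big(d_i(z_i)\chi_{ss}-p_i(z_i)\chi_s\big)$$
is bounded and Lipschitz, and $\int m_1\,d\nu\ge v(r)-2\varepsilon$.

Mollify $m_1$ in $(s,r)$, changing it by at most $\varepsilon$. For each $(s,r)$, apply Lemma 8 to $\mathcal A_K$ and the mollified function, again with common $\Lambda$ and $S$. This gives $h(\xi,s,r)$. The hypotheses hold uniformly in $K$, and $\chi_0$ is linear in $m$. So the first and second derivatives of $h$, as well as $\mathcal A_Kh$, are bounded uniformly in $K$.

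Put $W=\tilde R/\delta+\chi+h/K$. By (11),
$$\mathcal LW=m_1+\mathcal A_Kh+O(\delta+1/K)\ge v(r)-5\varepsilon-C_\varepsilon(\delta+1/K).$$
Take $\varepsilon=c_0t/20$ and use Lemma 7. The other bounds follow from the derivative bounds, since $\partial_{\theta_0}W=h_\xi$. ∎

### Mass near the mean

Call a quantity *negligible* if, at fixed $K$, it is $O(e^{-n/\delta})$ for every $n$. By (4), for each $\sigma>0$,
$$\mu\big(|s|+|\xi|\ge\sigma/\delta\big)\le\exp\big(C_K/\delta-\sigma^2/(8\delta^2)\big),\tag{17}$$
which is negligible.

**Lemma 10.** *Let $0<t_1<t_2<t_3\le t_0$. There is $c>0$, independent of $K$, such that for each large $K$, as $\delta\to0$,*
$$\mu(t_1\le R\le t_2)\le e^{-c/\delta}\,\mu(t_2\le R\le t_3)+\text{negligible}.$$

**Proof.** Take $W$ from Lemma 9 with $t=t_1/2$. Choose $\tau>0$, independent of $K$ and $\delta$, such that $\tau\mathcal E(W)\le c_0t/4$. Put $\sigma=\min\{t_1/8,(t_3-t_2)/4\}$.

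Let $0\le\psi\le1$ be smooth and supported in $[t_1-2\sigma,t_3-\sigma]$. Let it equal $1$ on $[t_1-\sigma,t_2+2\sigma]$ and be nondecreasing to the left of that interval. Take $\Phi=f(W)$, where
$$f'(x)=\psi(\delta x)\,e^{-\tau(\delta x-t_2-\sigma)/\delta}.$$
Then
$$\mathcal L\Phi=e^{-\tau(\delta W-t_2-\sigma)/\delta}\Big[\psi(\delta W)\big(\mathcal LW-\tau\mathcal E(W)\big)+\delta\psi'(\delta W)\,\mathcal E(W)\Big].$$
On the set $\{|\delta W-\tilde R|\le\sigma\}$, the condition $\psi(\delta W)\ne0$ forces $t\le R\le t_0$. So on that set
$$\mathcal L\Phi\ge\frac{c_0t}4\,1_{t_1\le R\le t_2}-C\delta e^{-\tau\sigma/\delta}\,1_{t_2\le R\le t_3}.$$
Its complement has negligible measure by (17), and $|\mathcal L\Phi|\le e^{C/\delta}$ everywhere. Now use $\mathbb E\mathcal L\Phi=0$, and take $c=\tau\sigma$. ∎

At fixed $K$, Lemma 10 says nothing about a very small ball around $r=0$. The next lemma shows that such a ball cannot be a deep trap.

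**Lemma 11.** *There is $C_*$, independent of $K$ and $t$, such that for each large $K$ and each $t\in(0,t_0/3]$, as $\delta\to0$,*
$$\mu(R\le2t)\le e^{C_*t/\delta}\,\mu(2t\le R\le3t)+\text{negligible}.$$

**Proof.** For $S\ge1$, put
$$N=S\omega(s/S)+K^{-1}S\omega(\xi/S),\qquad X=y_2-12N,\qquad\mathcal B=\{|s|,|\xi|\le2S\}.$$
By (11) and (12), $\mathcal LN\le C/S+C/K-\frac141_{\mathcal B^c}$. Also $|\mathcal Ly_2|\le\frac14$. Fix $S$ large. For large $K$ we then have $\mathcal LX\ge1$ off $\mathcal B$, and $\mathcal LX\ge-2$ everywhere.

For large $K$,
$$e_2X-e_1X=1-12\rho_2\,\omega'(\xi/S)/K\ge\tfrac12.$$
On $\mathcal B\cap\{R\le t_0\}$, the coefficients $d_1(z_1)$ and $d_2(z_2)$ are bounded below, so $\mathcal E(X)\ge c$ there. Hence some $\beta\ge1$, independent of $K$, $t$ and $\delta$, satisfies
$$\mathcal Le^{\beta X}=\beta e^{\beta X}\big(\mathcal LX+\beta\mathcal E(X)\big)\ge e^{\beta X}\qquad\text{on }\{R\le t_0\}.$$

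Apply $\mathbb E\mathcal L\Phi=0$ to $\Phi=\zeta(R/t)e^{\beta X}$, which has bounded derivatives. The terms that differentiate the cutoff are $O_t(\delta)e^{\beta X}$ and are supported on $\{2t\le R\le3t\}$. So for small $\delta$,
$$\mathbb E[e^{\beta X};R\le2t]\le\mathbb E[e^{\beta X};2t\le R\le3t].$$
On $\{R\le3t\}$ we have $|y_2|\le C't/\delta$, and hence $X\le C't/\delta$. By (17), we also have $X\ge-2C't/\delta$ there, outside a set of negligible measure. Take $C_*=3\beta C'$. ∎

**Proof of Theorem 3.** Apply Lemma 10 to $(t_0/3,\,2t_0/3,\,t_0)$. It gives $c'>0$, independent of $K$, with
$$\mu(t_0/3\le R\le2t_0/3)\le2e^{-c'/\delta}.$$
Choose $t\le t_0/9$ with $C_*t\le c'/2$. Then fix $K$ large enough for the bound just stated, for Lemma 11, and for Lemma 10 applied to $(2t,\,t_0/3,\,2t_0/3)$. For small $\delta$ we obtain, in turn,
$$\mu(2t\le R\le t_0/3)\le3e^{-c'/\delta},\qquad\mu(R\le2t)\le4e^{-c'/(2\delta)}.$$
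Thus $\mu(R\le t_0/3)\le7e^{-c'/(2\delta)}$.

Finally, $\|\theta\|_A^2\ge r^\top Q^{-1}r/\delta\ge cR^2/\delta$. The condition number is continuous in $\delta$ and of order $1/\delta$, so it takes every sufficiently large value. The theorem follows. ∎

## D. The proof for Theorem 4 and Corollary 5

**Proof of Theorem 4.** Put $m=\mathbb E|g|$ and $Z=\sum_iA_{ii}\,\mathbb EG_i$. The function $x^2/(\lambda+x)$ is convex on $[0,\infty)$. So $\mathbb E\mathcal LU=0$, (5) and Jensen's inequality give $m^2\le(\lambda+m)Z$.

We have $\lambda Z\le d\|A\|$, and (4) gives $Z\le2d^{5/4}\|A\|^{1/2}$. Hence
$$m^2\le d\|A\|+2d^{5/4}\|A\|^{1/2}m,$$
so $m\le3d^{5/4}\|A\|^{1/2}$. The claim follows from $\|\theta\|_A\le\|A^{-1}\|^{1/2}|g|$. ∎

**Proof of Corollary 5.** The first statement combines Theorems 3 and 4. For the second, use the event $\{|w|\le\kappa^{7/12}\}$ in Theorem 2 and the event $\{\|\theta\|_A^2\le c\kappa\}$ in Theorem 3. Each has probability tending to one under $\pi$ and to zero under $\mu$. ∎
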